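# Strict Positivity Does Not Help in Polynomial-Time Learning of Bayesian Networks with Bounded In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for learning Bayesian networks often assume that the distribution is positive, and many begin by fitting an undirected model. We consider binary networks that are faithful, have at most six parents per vertex, and have all conditional probabilities above an absolute constant. We prove that if these networks can be learned in total variation distance in polynomial time, then so can all binary networks of any fixed in-degree, including those with deterministic tables. The reduction is unconditional. It holds both for learners that return a sampler and for learners that return an unnormalized weight function. Its main tool is a recursive construction that lets a noisy computation be generated either before or after its own output, with nearly the same joint distribution. Assuming the hardness of learning with errors and the existence of indistinguishability obfuscation, we deduce that these positive networks cannot be learned in polynomial time with any efficiently computable weight function, and in particular not with an undirected graphical model. Our networks have unbounded out-degree, and their faithfulness carries no lower bound on the strength of dependencies.

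**Keywords:** Bayesian network, computational complexity, positivity, recursive decomposition, undirected graphical model

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional probability table per vertex. Xie and Geng (2008) proposed to learn the DAG recursively. They learn an undirected independence graph, split the variables along one of its separators, and repeat on the two marginal distributions. The cost of the final search is governed by the size of the sets left at the bottom. When every vertex has at most $d$ parents, a decomposition into sets of at most $d+1$ variables always exists: repeatedly split off a sink together with its parents. It is natural to ask whether this structure allows the distribution to be learned from data in polynomial time.

Polynomially many observations suffice (Canonne et al., 2017), but the known general learners that attain this bound take nearly exponential time or more (see Canonne et al., 2026). Polynomial-time guarantees require something further. Examples are bounded treewidth (Narasimhan and Bilmes, 2004), a known chordal skeleton (Bhattacharyya et al., 2024b), and bounded neighborhoods with sufficiently strong dependencies (Kalisch and Bühlmann, 2007). On the negative side, finding a network with a prescribed number of parameters is NP-hard (Chickering et al., 2004; Bhattacharyya et al., 2024a). This does not exclude learning the distribution in another form.

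Positivity appears to offer such a form. A positive network of bounded in-degree is a log-linear model with interactions of bounded order, and that description needs no ordering of the variables. Positivity also gives the intersection property of conditional independence, on which Theorem 4 of Xie and Geng (2008) rests. If the tables are bounded away from zero and the Markov blankets have bounded size, an accurate undirected model can indeed be learned in polynomial time without faithfulness (Abbeel et al., 2006; see also Klivans and Meka, 2017). We ask whether a bound on the number of parents can replace the bound on the Markov blankets.

We show that, with a bound on the parents alone, positivity gives no advantage. We construct a random transformation that turns data from any binary network of fixed in-degree into data that are nearly distributed as a network with six parents per vertex and tables bounded away from zero. The transformation does not use the unknown DAG. Hence a polynomial-time learner for the positive class gives one for every fixed in-degree. Under two cryptographic assumptions, learning with errors and indistinguishability obfuscation, we then prove that no polynomial-time learner fits an accurate undirected model to every network in the positive class.

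Section 2 fixes the notation. Section 3 states the four theorems and describes the constructions. Section 4 gives an illustration and explains the size bounds. Section 5 discusses related ideas and limitations. All proofs are in the Appendix.

## 2. Notation and Definitions

A *bit* takes values in $\{-1,+1\}$, so a bit with mean $\mu$ equals $y$ with probability $(1+y\mu)/2$. A *network* is a DAG on a set of bits with a conditional probability table for every vertex. In a *conditional network*, some vertices are inputs and have no parents or tables. The number of children of a vertex is never restricted. We write $d_{TV}$ for total variation distance. Circuits are Boolean, and they represent a rational number by its numerator and denominator.

Let $\mathcal B_d$ be the class of distributions of networks with in-degree at most $d$. For $\gamma>0$, let $\mathcal P_\gamma$ be the class of distributions of networks such that

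1. every vertex has at most six parents,
2. every table entry is at least $\gamma$, and
3. the distribution is faithful to the DAG.

We use two kinds of hypotheses, adapted from Kearns et al. (1994). A *generator* is a circuit that maps uniform random bits to a sample from a distribution $Q$. A *weight function* is a circuit computing a nonnegative function $f$, not identically zero. It represents $Q=f/Z$, where $Z=\sum_x f(x)$ need not be computable. Bayesian networks and undirected graphical models on the observed variables are weight functions whenever their factors can be evaluated efficiently.

A class is *efficiently learnable* with a given kind of hypothesis if there is an algorithm with the following property. It receives $0<\varepsilon<1$ and independent observations from a member $P$ on $n$ bits. It runs in time polynomial in $n$ and $1/\varepsilon$. With probability at least $1-\varepsilon$, it returns a hypothesis with $d_{TV}(Q,P)\le\varepsilon$.

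A *rule* for the coordinate $v$ is a circuit that reads a specified set of other coordinates of $x$ and returns a number $\mu(x)\in[-1,1]$. A list $\mathcal R$ of rules *generates* $P$ if the coordinates can be ordered, and one rule $\mu_v$ selected from $\mathcal R$ for each $v$, so that $\mu_v$ reads only coordinates before $v$ and

$$P(x)=\prod_v \frac{1+x_v\mu_v(x)}2 .$$

We assume that a list has at least one rule for every coordinate. It may have many, and it specifies neither the order nor the selection.

A *channel* is a conditional distribution $K(\omega\mid x)$. We write $PK$ for the distribution of $\omega$ when $x\sim P$.

**Example 1.** Let $x_1=\dots=x_n$ be copies of one uniform bit. Take the list of all rules "$x_v$ is uniform" and "$x_v=x_u$". It generates this distribution along every rooted spanning tree. There are two obvious ways to remove the zero probabilities. We can add noise to the tables, but this requires choosing a DAG, which a reduction cannot do in general. We can instead flip each observed bit independently with a fixed probability in $(0,1/2)$. The common bit then becomes hidden, and any two variables are dependent given any set of others. The new distribution therefore factorizes only over complete DAGs.

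## 3. A Recursive Reduction to Positive Networks

We first construct a single gate that can be generated in two orders. We then use such gates to transform data, and finally apply the transformation to the learning of undirected models.

### 3.1 Theoretical Results and the Recursive Procedure

**Theorem 1.** There are absolute constants $\gamma>0$ and $\kappa_1$ with the following property. Fix an integer $r\ge1$, and let $\lambda$ be a power of two that is sufficiently large in terms of $r$. Let $C$ be a circuit computing a function $\theta(h)$ with $|\theta(h)|\le\lambda^{-2}$. In time $(|C|+\lambda)^{\kappa_1}$ one can construct a set $J$ of auxiliary bits and two conditional networks, $F(J,y\mid h)$ and $B(J\mid h,y)$. Both have in-degree at most six and table entries at least $2\gamma$, and for every $h$,

$$d_{TV}\Big(F(J,y\mid h),\ \tfrac{1+y\theta(h)}2\,B(J\mid h,y)\Big)\le\lambda^{-r}.$$

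From now on $\gamma$ denotes this constant. The forward network $F$ performs a noisy computation and then draws $y$. The backward network $B$ receives a bit $y$ that was drawn elsewhere and supplies a computation that appears to have produced it. The exponent $\kappa_1$ does not depend on $r$.

Let $L$ be the least power of two with $L\ge(\log_2\lambda)^2$, and put $M=L^2$. The recursion needs a slightly more general object. A *gate of scale* $\delta$, where $0<\delta\le\lambda^{-2}$, is a bit $y$ with mean $\beta(h)+\alpha(h)+\theta(h)$, such that for all $h$:

- **(G1)** $|\beta|\le1/2$, and $\beta$ reads at most two input bits;
- **(G2)** $|\alpha|\le4M\lambda^{-2}$, and $\alpha$ and $\beta$ together read at most five input bits;
- **(G3)** $|\theta|\le\delta$, where $\theta$ is given by a circuit that may read all the inputs.

Theorem 1 concerns the case $\alpha=\beta=0$ and $\delta=\lambda^{-2}$.

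**PROCEDURE TwoWay** (a gate of scale $\delta$; a depth $r$)

1. If $r=0$, let $J$ and $B$ be empty, let $F$ draw $y$ with mean $\beta+\alpha$, and return.

2. Create $M$ leaf bits $c_u$, indexed by $u=(j,i)$ with $0\le j<L$ and $1\le i\le L$. Give them the weights $g_u=\delta2^{-j}/L$. They are generated from $h$ by the *steering network* of Lemma 3, which makes $\sum_u g_uc_u$ very close to $\theta(h)$.

3. Build a complete binary tree on the leaves. Order its internal nodes so that each comes after the nodes below it. An internal node $v$ directly above $v'$ and $v''$ carries a bit $c_v$. Put
$$g_v=2(g_{v'}+g_{v''}),\qquad \beta_v=\frac{g_{v'}c_{v'}+g_{v''}c_{v''}}{g_v}.$$
Among the leaves and the internal nodes before $v$, take those that lie below no internal node before $v$. Let $m_v$ be the sum of $g_uc_u$ over these nodes.

4. For every internal node $v$, put
$$\alpha_v=\frac{y\,g_v(1-\beta_v^2)}{1+y\beta},\qquad 
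\theta_v=\frac{y\,g_v(1-\beta_v^2)}{1+y(\beta+\alpha+m_v)}-\alpha_v. \tag{1}$$
Regard $c_v$ as a gate of scale $\delta/\lambda$ with mean $\beta_v+\alpha_v+\theta_v$. Its inputs are $h$, $y$, the leaves and the earlier internal nodes. Call TwoWay on this gate with depth $r-1$ to get $(J_v,F_v,B_v)$.

5. Let $J$ consist of the steering network, the tree and all the sets $J_v$. Return the following two networks.
   - $F$ runs the steering network and draws each internal $c_v$ with mean $\beta_v$. It then draws $y$ with mean $\beta+\alpha+g_{\rm root}c_{\rm root}$. Finally it draws each $J_v$ from $B_v$.
   - $B$ runs the steering network and then draws the pairs $(J_v,c_v)$ in order from $F_v$.

The two directions alternate: the forward network calls backward networks, and the backward network calls forward ones. Formula (1) comes from Bayes' rule. Conditioning on $y$ changes the mean of $c_v$ by a local term $\alpha_v$ and a nonlocal term $\theta_v$. The nonlocal term is much smaller than $\delta$, so the recursion makes progress.

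### 3.2 Transforming the Data

**Theorem 2.** There is an absolute constant $\kappa_2$ with the following property. Fix $r\ge1$, and let $\lambda$ be a sufficiently large power of two. From any list $\mathcal R$ of rules with description length at most $\lambda$, one can construct in time $\lambda^{\kappa_2}$ a channel $K$ and a decoder $\phi$ such that:

(a) The output $\omega$ has at most $\lambda^{\kappa_2}$ bits, and $K(\omega\mid x)>0$ for all $x$ and $\omega$. In time $\lambda^{\kappa_2}$ one can sample exactly from $K$, evaluate $K$, and evaluate $\phi$.

(b) For every $x$, we have $\phi(\omega)=x$ with probability at least $1-\lambda^{-r}$.

(c) If $\mathcal R$ generates $P$, then $PK$ is within total variation distance $\lambda^{-r}$ of a member of $\mathcal P_\gamma$.

**Main Algorithm** (*the channel $K$*)

1. Input: an observation $x$.

2. For each coordinate $v$, draw a block $Y_v$ of $\lambda^5$ independent bits with mean $\lambda^{-2}x_v$. Let $\phi_v$ be the majority of this block, with ties resolved as $+1$.

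3. For each $v$, each rule $\mu$ for $v$, and each $i\le\lambda^5$, put
$$\theta=\lambda^{-2}\,\frac{\pi_+-\pi_-}{\pi_++\pi_-},\qquad 
\pi_\pm=\big(1\pm\mu(\phi)\big)\prod_{j<i}\big(1\pm\lambda^{-2}Y_{v,j}\big). \tag{2}$$
The inputs $h$ of $\theta$ are $Y_{v,1},\dots,Y_{v,i-1}$ and the blocks of the coordinates read by $\mu$. Apply Theorem 1 with $r+7$ in place of $r$. Draw a new set of auxiliary bits from $B(\cdot\mid h,Y_{v,i})$, with its tables rounded to multiples of $2^{-\lambda}$.

4. Output: $\omega$, consisting of all the blocks and all the auxiliary bits.

The channel attaches a backward computation for every rule, since it does not know which rules generate $P$. In the proof, the computations of those rules are read forward and all the others remain backward.

For a network of bounded in-degree, a suitable list of rules can be estimated from data. This gives our main result, which uses no unproved assumption.

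**Theorem 3.** The class $\mathcal P_\gamma$ is efficiently learnable with generators if and only if $\mathcal B_d$ is efficiently learnable with generators for every fixed $d$. The same equivalence holds for weight functions.

### 3.3 Learning Undirected Models

Let $k$ range over the powers of two. Two families of distributions are *indistinguishable* if every family of polynomial-size circuits distinguishes them with advantage $k^{-\omega(1)}$. We use two assumptions.

**(LWE)** For every integer $c\ge1$, put $q=k^{3c}=2^\ell$ and $p=3(k+1)\ell$. There is an efficiently samplable distribution $\chi$ on the integers in $[-k,k]$ for which $(A,\,A^{\top}D^*+e^*)$ and $(A,b)$ are indistinguishable. Here $A\in\mathbb Z_q^{k\times p}$, $D^*\in\mathbb Z_q^k$ and $b\in\mathbb Z_q^p$ are uniform, and $e^*\sim\chi^p$.

**(IO)** There is a randomized polynomial-time algorithm that maps $1^k$ and a circuit to a circuit computing the same function. Its outputs on any two polynomial-size circuits of equal size that compute the same function are indistinguishable.

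The first assumption is learning with errors with polynomial modulus (Regev, 2009). The second is the existence of indistinguishability obfuscation (Barak et al., 2012), which Jain et al. (2021) derived from well-studied assumptions.

**Theorem 4.** Assume (LWE) and (IO). Then no polynomial-time algorithm, given observations from an arbitrary $P\in\mathcal P_\gamma$, returns with probability at least $99/100$ a weight function within total variation distance $1/100$ of $P$.

Every member of $\mathcal P_\gamma$ is positive and faithful, and has a recursive decomposition into sets of at most seven variables. Each is also exactly an undirected model with factors on at most seven variables. Under the two assumptions, not even an approximation of that model can be found in polynomial time, although the learner need not normalize it. Thus the bound on Markov blankets in Abbeel et al. (2006) cannot be replaced by a bound on parents.

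This does not conflict with the correctness of the algorithm of Xie and Geng (2008), which presupposes correct answers to the independence tests.

## 4. Illustration and Analysis of the Reduction

### 4.1 Illustration

**Example 1 (continued).** The channel replaces each of the $n$ equal bits by a long, slightly biased block. For every pair $(u,v)$, it attaches computations that appear to have produced block $v$ from block $u$. For every $v$, it also attaches computations that appear to have produced block $v$ from nothing.

Now choose any rooted spanning tree. Read forward the computations that belong to its root and its edges, and generate all the others afterwards. The result is a positive network with at most six parents per vertex. Every spanning tree gives such a network, and all of them are close to the single distribution $PK$.

The example also shows why the intersection property gives no protection. Block 1 is nearly independent of block 2 given block 3, and nearly independent of block 3 given block 2. Yet it depends strongly on the two together. Positivity forbids this for exact independencies, but not for approximate ones.

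### 4.2 Complexity Analysis

A learner may use any polynomial number of observations in the size of the transformed network. The error of the transformation must be smaller than the reciprocal of that number. It is therefore not enough to achieve error $\eta$ with size polynomial in $1/\eta$.

Two features of TwoWay give the stronger bound. First, the steering network corrects its own errors at successively finer scales. It reaches error $\lambda^{-\omega(1)}$ with only $M=O(\log^4\lambda)$ leaves. Second, each level of recursion multiplies the number of gates by less than $M$ and divides their scale by $\lambda$. For fixed $r$, the recursion therefore costs only a polylogarithmic factor in size and gains a factor of about $\lambda^{r}$ in accuracy.

## 5. Conclusion

We have reduced the learning of binary networks of any fixed in-degree to the learning of faithful networks with six parents and tables bounded away from zero. Under (LWE) and (IO), the latter cannot be learned in polynomial time with weight functions.

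Several ingredients come from earlier work. Reliable computation with noisy gates is due to von Neumann (1956) and Pippenger (1985). It gives a positive network for one known order of computation, whereas Theorem 1 is needed to serve many orders at once. Formula (1) is an instance of arc reversal (Shachter, 1986), which ordinarily enlarges parent sets without bound. The steering network follows the principle of redundant expansions with imperfect quantizers (Daubechies et al., 2006). The proof of Theorem 4 uses gadget decoding (Micciancio and Peikert, 2012), the standard device of hiding a small shift in wide noise, and punctured programs (Sahai and Waters, 2014). Its public program is a form of oblivious sampling for learning with errors (Wee and Wichs, 2021). Cryptographic lower bounds for learning distributions go back to Kearns et al. (1994), where the internal values of the generating circuit are hidden. Here every vertex is observed.

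Our results have definite limits. The networks have vertices with many children, and we do not settle whether generators can be learned for positive networks of bounded total degree. Faithfulness is obtained by an arbitrarily small perturbation, so the theorems do not apply under a quantitative faithfulness condition. We have not tried to minimize the number six, and we do not know whether (IO) can be removed from Theorem 4.

## Appendix A.

We begin with the lemmas needed for Theorems 1 to 3.

**Lemma 1.** Suppose that $P$ and $P'$ draw the same variables in the same sequence of steps. Then $d_{TV}(P,P')$ is at most the sum, over the steps, of the expected distance between the two conditional laws of that step. The expectation is over the history under $P$.

*Proof.* Consider the laws that use $P$ for the first $i$ steps and $P'$ afterwards. Consecutive laws differ by at most the $i$th term of the sum. □

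**Lemma 2** (von Neumann, 1956; Pippenger, 1985). There is a rational constant $0<\gamma_0<1/2$ with the following property. From a circuit computing one bit, one can construct in polynomial time a circuit whose gates have at most three inputs. If every gate of the new circuit is flipped independently with probability $\gamma_0$, then on every input its output is correct with probability at least $15/16$.

Such a noisy circuit is a conditional network with entries at least $\gamma_0$. We set $\gamma=\frac12\min(\gamma_0,1/8)$.

**Lemma 3.** Let $L\ge4$, and let a circuit $C$ compute $\theta(h)$ with $|\theta(h)|\le\delta$. There is a conditional network with in-degree at most three and entries at least $\gamma_0$ that contains bits $c_{j,i}$, for $0\le j<L$ and $1\le i\le L$, such that for every $h$,

$$\Pr\Big(\Big|\theta(h)-\frac\delta L\sum_{j,i}2^{-j}c_{j,i}\Big|>\delta2^{-L}\Big)\le Le^{-L/128}.$$

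It can be constructed in time polynomial in $|C|$, $L$ and the length of $\delta$.

*Proof.* Generate the bits in rounds $j=0,\dots,L-1$. The residual before round $j$ is

$$t_j=\frac{L\theta(h)}\delta-\sum_{j'<j}\sum_i2^{-j'}c_{j',i}.$$

Let $\nu$ be the least element of $\{0,\dots,L\}$ that minimizes $|2\nu-L-2^jt_j|$. The intended value of $c_{j,i}$ is $+1$ for $i\le\nu$ and $-1$ otherwise. It is computable from $h$ and the bits $c_{j',i'}$ of earlier rounds. Let each $c_{j,i}$ be the output of its own noisy circuit for this value, as given by Lemma 2.

Given the earlier rounds, the $L$ outputs err independently, each with probability at most $1/16$. By Hoeffding's inequality, more than $L/8$ of them err with probability at most $e^{-L/128}$. Suppose that this happens in no round.

We claim that $|t_j|\le L2^{-j}$ for all $j$. This holds for $j=0$. If it holds for $j$, then the intended sum in round $j$ is within $1$ of $2^jt_j$, and the errors change that sum by at most $L/4$. Hence

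$$|t_{j+1}|\le2^{-j}(1+L/4)\le L2^{-j-1}.$$

The case $j=L$ gives the result. □

**Lemma 4.** Suppose that for every $x$, a decoder $\phi$ recovers $x$ from $\omega\sim K(\cdot\mid x)$ with probability at least $1-\eta$. Then for all distributions $P$ and $Q$,

$$\sum_{x,\omega}\big|Q(\omega)\mathbf 1[\phi(\omega)=x]-P(x)K(\omega\mid x)\big|\le2\,d_{TV}(Q,PK)+2\eta .$$

*Proof.* The laws of $(\phi(\omega),\omega)$ under $Q$ and under $PK$ are at distance $d_{TV}(Q,PK)$. Under $P(x)K(\omega\mid x)$, the pairs $(\phi(\omega),\omega)$ and $(x,\omega)$ differ with probability at most $\eta$. Now use the triangle inequality. □

**Proof of Theorem 1.** Take $\lambda$ large enough that $96M^2\le\lambda$. We verify four properties of TwoWay.

*The recursive calls are legitimate.* The leaf weights sum to at most $2\delta$, and the tree has depth $\log_2M$. Thus $g_{\rm root}\le2M\delta$. Each node weighs more than the two nodes directly below it together. Therefore, for all values of the bits,

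$$g_v\le2M\delta,\qquad |m_v|\le2M\delta,\qquad |\alpha+m_v|\le6M\lambda^{-2}\le\tfrac14 .$$

We have $|\beta_v|\le1/2$, and $\beta_v$ reads only $c_{v'}$ and $c_{v''}$. This is (G1).

Since $1+y\beta\ge1/2$, we have $|\alpha_v|\le2g_v\le4M\lambda^{-2}$. The function $\alpha_v$ reads $c_{v'}$, $c_{v''}$, $y$ and the at most two bits read by $\beta$. This is (G2).

From (1) and $y^2=1$,

$$\theta_v=-\frac{g_v(1-\beta_v^2)(\alpha+m_v)}{(1+y\beta)\big(1+y(\beta+\alpha+m_v)\big)} .$$

The denominator is at least $1/8$. Hence $|\theta_v|\le8\cdot2M\delta\cdot6M\lambda^{-2}\le\delta/\lambda$. This is (G3).

*The networks have the required form.* Step 5 lists the bits of each network in an order in which parents come first. A bit of the steering network has at most three parents and entries at least $\gamma_0$. In $F$, an internal node has two parents and entries at least $1/4$. The bit $y$ has at most six parents, namely the root and the bits read by $\alpha$ and $\beta$. Its mean is at most $3/4$ in absolute value, so its entries are at least $1/8$. The same bounds hold for $y$ at depth zero. All other bits are drawn by some $F_v$ or $B_v$, and are covered by induction.

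*The error is small.* Let $E(r,\delta)$ be the supremum, over gates of scale $\delta$ and inputs $h$, of the distance between two laws of $(J,y)$. The first is $F$. The second draws $y$ with mean $\beta+\alpha+\theta$ and then runs $B$. Clearly $E(0,\delta)\le\delta$.

Let $r\ge1$, and consider $F$ up to the drawing of $y$. Since $g_v\beta_v=g_{v'}c_{v'}+g_{v''}c_{v''}$, the conditional mean of $g_{\rm root}c_{\rm root}$ given everything before $c_v$ is $m_v$. Once $c_v$ is drawn, it becomes $m_v+g_v(c_v-\beta_v)$. By Bayes' rule,

$$F(c_v\mid\text{earlier bits},\,y)=\frac{1+\beta_vc_v}2\left(1+\frac{y\,g_v(c_v-\beta_v)}{1+y(\beta+\alpha+m_v)}\right).$$

The mean of this law is exactly $\beta_v+\alpha_v+\theta_v$. Thus the distribution $F$ can also be generated as follows:

(i) run the steering network;

(ii) draw $y$ with mean $\beta+\alpha+\sum_{u\text{ leaf}}g_uc_u$;

(iii) for each internal $v$ in order, draw $c_v$ with mean $\beta_v+\alpha_v+\theta_v$, and then draw $J_v$ from $B_v$.

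We may draw $J_v$ directly after $c_v$ because all the inputs of $B_v$ are then available, and no other step reads $J_v$.

In (ii), replace the sum over the leaves by $\theta(h)$. By Lemmas 1 and 3, this changes the law by at most

$$\zeta=2^{-L}+Le^{-L/128}.$$

Now $y$ is independent of the steering network given $h$, so it may be drawn first. Next replace each step of (iii) by $F_v$. By Lemma 1, this changes the law by at most $M\,E(r-1,\delta/\lambda)$. The resulting law draws $y$ with mean $\beta+\alpha+\theta$ and then runs $B$. Hence

$$E(r,\delta)\le M\,E(r-1,\delta/\lambda)+\zeta,$$

which gives $E(r,\delta)\le M^r(\delta\lambda^{-r}+r\zeta)$. We have $M=O(\log^4\lambda)$ and $\zeta=\lambda^{-\omega(1)}$. So $E(r,\lambda^{-2})\le\lambda^{-r}$ for large $\lambda$.

*The construction is efficient.* There are at most $2M^r$ calls, which is at most $\lambda$ for large $\lambda$. Only the top call uses $C$, since (1) does not involve $\theta$. Moreover, $\alpha_v$ does not involve $\alpha$, so the lengths of the table entries do not compound along the recursion. Below the top call, every function is a formula of size $O(M)$ in bits and in rational numbers with $O(L+r\log\lambda)$ digits. For large $\lambda$, each call therefore takes time bounded by a fixed polynomial in $|C|+\lambda$. □

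**Proof of Theorem 2.** There are at most $\lambda$ coordinates and at most $\lambda$ rules. In (2) we have $\pi_++\pi_->0$ and $|\theta|\le\lambda^{-2}$, and the circuit for $\theta$ has size bounded by a fixed polynomial in $\lambda$. The channel is a conditional network whose entries are positive multiples of $2^{-\lambda}$. Together with Theorem 1, this gives (a).

By Hoeffding's inequality, a block has the wrong majority with probability at most $\exp(-\lambda^5\lambda^{-4}/2)=e^{-\lambda/2}$. A union bound gives (b).

For (c), fix an order and rules $\mu_v$ that generate $P$. We change $PK$ in four stages.

First, undo the rounding of the tables. This costs at most $\lambda^{\kappa_2}2^{-\lambda}$.

Second, note that the blocks can be generated in the fixed order by drawing $x_v$ with mean $\mu_v(x)$ and then drawing $Y_v$. Use the mean $\mu_v(\phi)$ instead, where $\phi$ is decoded from the earlier blocks. The two processes can be coupled to agree until some block is decoded wrongly. So this change costs at most $\lambda e^{-\lambda/2}$. In the new process, Bayes' rule shows that the mean of $Y_{v,i}$ given all earlier block bits is exactly (2) with $\mu=\mu_v$.

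Third, consider the selected rules. Each $Y_{v,i}$ is now drawn with mean $\theta$, and its auxiliary bits for $\mu_v$ may be drawn from $B$ immediately afterwards. Replace this pair of steps by $F$. There are at most $\lambda^6$ replacements, so by Theorem 1 and Lemma 1 they cost at most $\lambda^{-r-1}$. Draw the auxiliary bits of all unselected rules at the end, from their backward networks. We now have a network with in-degree at most six and entries at least $2\gamma$.

Fourth, recall that for a fixed DAG on discrete variables, the tables giving unfaithful distributions have Lebesgue measure zero (Meek, 1995). An arbitrarily small perturbation of the tables therefore gives a member of $\mathcal P_\gamma$.

For large $\lambda$, the total cost is at most $\lambda^{-r}$. □

**Proof of Theorem 3.** One direction follows from $\mathcal P_\gamma\subseteq\mathcal B_6$. For the other, let $\mathcal A$ learn $\mathcal P_\gamma$. Choose an integer $a$ such that $\mathcal A$ takes at most $\lambda^a$ steps on at most $\lambda^{\kappa_2}$ bits with accuracy $1/\lambda$. Put $r=a+1$.

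Given data from $P\in\mathcal B_d$ on $n$ bits, let $\lambda$ be the least power of two above $C_0n^{d+2}/\varepsilon^2$. Here $C_0$ is a sufficiently large constant depending on $d$ and $r$.

Take $N=\lambda^{2r+4}$ observations. For every $v$ and every set $S$ of at most $d$ other coordinates, form the empirical table of $x_v$ given $x_S$. Use mean zero at unobserved values of $x_S$. These tables form a list $\mathcal R$ of length $O(n^{d+1}\log^2\lambda)$, which is at most $\lambda$.

The list generates the distribution $\hat P$ given by the true DAG with the empirical tables. In Lemma 1, the term for $v$ is at most twice the distance between the true and empirical marginals of $v$ and its parents. By the Cauchy–Schwarz inequality, that distance has expectation at most $\frac12(2^{d+1}/N)^{1/2}$. Therefore

$$\mathbb E\,d_{TV}(P,\hat P)\le n\,(2^{d+1}/N)^{1/2}\le\lambda^{-r-1}.$$

So $d_{TV}(P,\hat P)\le\lambda^{-r}$ with probability at least $1-1/\lambda$. In that case, Theorem 2 shows that $PK$ is within $2\lambda^{-r}$ of a member of $\mathcal P_\gamma$.

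Pass $\lambda^a$ new observations through $K$ and give them to $\mathcal A$, stopping it after $\lambda^a$ steps. Their joint law is within $2/\lambda$ of a sample from that member. Hence, with overall probability at least $1-4/\lambda$, the returned hypothesis satisfies $d_{TV}(Q,PK)\le3/\lambda$.

If the hypothesis is a generator, compose it with $\phi$. The result is within $4/\lambda$ of $P$.

Suppose instead that it is a weight function $f$, with $Q=f/Z$. Draw the random bits of the channel once and fix them, so that its output becomes a function $\omega(x)$. Return the circuit

$$\hat f(x)=\frac{f(\omega(x))}{K(\omega(x)\mid x)}\,\mathbf 1[\phi(\omega(x))=x].$$

The expectation of $\sum_x|\hat f(x)/Z-P(x)|$ over the fixed bits equals the left side of Lemma 4, so it is at most $8/\lambda$. This sum is therefore at most $\varepsilon$, except with probability $8/(\lambda\varepsilon)$. When it is, normalizing $\hat f/Z$ at most doubles the $\ell_1$ error, so the total variation error is at most $\varepsilon$. The total failure probability is at most $4/\lambda+8/(\lambda\varepsilon)\le\varepsilon$. □

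We now turn to Theorem 4. We construct a list of rules that generates one of two uniform distributions, depending on a hidden property of the list. Their supports differ in size by a factor of two, but their samples cannot be told apart efficiently. From here on we write bits as $0$ and $1$, and encode elements of $\mathbb Z_q$ in binary.

**Lemma 5.** Let $q=2^\ell$, $G\in\mathbb Z_q^{k'\times p}$ and $t\in\mathbb Z_q^{k'}$. In time polynomial in $k'$, $p$ and $\ell$, one can construct an integer system $Cw=\rho$, with unknowns indexed by a set $U\supseteq\{1,\dots,p\}$, and an integer matrix $\Lambda$, such that:

(a) each equation lists at most four unknowns and has a $0/1$ solution by itself, and each unknown is listed in some equation;

(b) $\Lambda C\equiv[\,G\mid0\,]$ and $\Lambda\rho\equiv t\pmod q$;

(c) every $0/1$ solution of $Gw\equiv t \pmod q$ extends to a $0/1$ solution of $Cw=\rho$.

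*Proof.* Treat each row $i$ of $G$ separately, representing its entries in $[0,q)$. For $0\le j<\ell$, start a list at level $j$ containing the $w_u$ for which digit $j$ of $G_{iu}$ is one. Add to it a new unknown $w_0$ with the equation $w_0=0$, so that it is nonempty. Level $\ell$ starts empty.

Process the levels $j<\ell$ in increasing order. While level $j$ contains two unknowns $w_u$ and $w_{u'}$, replace them by a new unknown $w_v$ at level $j$ and a new unknown $w_{v'}$ at level $j+1$. Record the equation

$$w_u+w_{u'}-w_v-2w_{v'}=0.$$

When one unknown remains at level $j$, record that it equals digit $j$ of $t_i$.

This is binary addition, so (c) holds. No list ever has more than $\ell(p+1)$ members. Multiply the equations of level $j$ by $2^j$, except that $w_0=0$ is multiplied by $-2^j$. Their sum telescopes to $\sum_uG_{iu}w_u-q\sum_vw_v=t_i$, where $v$ runs over level $\ell$. This gives (b). Finally, add the equation $0\cdot w_u=0$ for any unknown not yet listed. This gives (a). □

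**Lemma 6.** Let $k'\le k+1$ and $p=3(k+1)\ell$, and let $G\in\mathbb Z_q^{k'\times p}$ be uniform. With probability at least $1-2q^{-(k+1)}$, the map $w\mapsto Gw$ from $\{0,1\}^p$ to $\mathbb Z_q^{k'}$ is onto.

*Proof.* The matrix formed by two distinct nonzero $0/1$ vectors has a $2\times2$ minor equal to $\pm1$. So the vectors $Gw$, for $w\ne0$, are uniform and pairwise independent. By Chebyshev's inequality, a given value is missed with probability at most $q^{k'}/(2^p-1)$. Sum over the $q^{k'}$ values. □

*The public data.* Let $c$ be a constant to be chosen later, and put $\sigma=k^c$, $\tau=\sigma^2$ and $q=\sigma^3$. Let $A\in\mathbb Z_q^{k\times p}$ be uniform. The vector $b$ is either *uniform* or *planted*, the latter meaning $b=A^\top D^*+e^*$ as in (LWE).

We use a puncturable pseudorandom function. For any point $s$, its key yields a punctured key that evaluates the function at every other point. Given the punctured key, the value at $s$ is indistinguishable from uniform. Such functions exist if one-way functions exist (Boneh and Waters, 2013; see also Sahai and Waters, 2014), and hence under (LWE).

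Choose such a function, mapping $s\in\{0,1\}^k$ to

$$(z_s,D_s,e_s)\in\{0,1\}\times\mathbb Z_q^k\times\{0,\dots,\sigma-1\}^p,$$

and define

$$H(s)=A^\top D_s+z_sb+e_s .$$

The *public data* are $A$, $b$ and an obfuscation of a circuit for $H$. This circuit is padded to the size of the modified circuit in Lemma 7.

An *opening* is a triple $(s,z,D)$ with $H(s)=A^\top D+zb+e$ for an integer vector $e$ whose entries are at most $2\sigma$ in absolute value. We use two distributions of openings.

- Under $O_0$, the point $s$ is uniform and $(z,D)=(z_s,D_s)$.
- Under $O_1$, which is defined when $b$ is planted, $s$ and $z$ are independent and uniform, and $D=D_s+(z_s-z)D^*$. Here $e=e_s+(z_s-z)e^*$.

**Lemma 7.** Assume (LWE) and (IO). Let $b$ be planted, and let $N$ be polynomial in $k$. Given the public data, a polynomial-size circuit distinguishes $N$ independent openings from $O_0$ from $N$ independent openings from $O_1$ with advantage at most $Npk/\sigma+k^{-\omega(1)}$.

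*Proof.* Change the openings one at a time. Let $s$ be the point of the opening being changed, drawn in advance. Except with probability $N2^{-k}$, no other opening uses $s$. Modify both neighboring experiments in the same two steps.

First, obfuscate the circuit that stores $H(s)$ as a constant and uses the key punctured at $s$ elsewhere. It computes the same function, so this change is undetectable by (IO).

Second, replace $(z_s,D_s,e_s)$ by a uniform triple, and compute the stored constant from it. The rest of the circuit and the other openings can be computed from the punctured key, $A$, $b$ and $D^*$. So this change is also undetectable.

Now under $O_0$ the triple $(z,D,e)$ is uniform. Under $O_1$, the bit $z$ is uniform. Given $z$ and $z_s$, the vector $D$ is uniform, and $e$ is independently uniform on a translate of the cube $\{0,\dots,\sigma-1\}^p$. The translation is at most $k$ in each coordinate. The two laws of $(z,D,e)$ are therefore within $pk/\sigma$. In both experiments the stored constant equals $A^\top D+zb+e$, so the experiments themselves are within $pk/\sigma$. Summing over the $N$ changes proves the lemma. □

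*The gadgets.* We attach $k\ell+1$ gadgets to an opening. Each is specified by a matrix $G$, a target $t$, and two vectors $\Delta$ and $I$ satisfying $I=G^\top\Delta+e$.

- For $1\le i\le k$ and $0\le j<\ell$, there is a *$D$-gadget*. It has $G=A$, $\Delta=D$ and $I=H(s)-zb$, and $t$ is $2^j$ times the $i$th unit vector. Thus $t^\top\Delta=2^jD_i$.
- There is one *$z$-gadget*. Its matrix $G$ is $A$ with the row $b^\top$ appended. It has $\Delta=(D,z)$, $I=H(s)$ and $t=(0,\dots,0,q/2)$. Thus $t^\top\Delta=zq/2$.

For each gadget, take $(C,\rho,\Lambda)$ from Lemma 5. Extend $I$ and $e$ by zeros to $U$, and put $\xi=\Lambda^\top\Delta$. Index the equations by $j$. Then, modulo $q$,

$$\sum_j\xi_jC_{ju}=I_u-e_u,\qquad\sum_j\xi_j\rho_j=t^\top\Delta. \tag{3}$$

For $u\in U$ and $a\in\{0,1\}$, let $\Omega_u^a$ be the set of vectors $S$ over $\mathbb Z_q$, with one entry for each equation that lists $u$, such that

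$$\sum_jS_j-aI_u\in\{0,\dots,\tau-1\}\pmod q .$$

The variables of the gadget are two vectors $S_u^0,S_u^1$ for each unknown, and an element $T_j\in\mathbb Z_q$ for each equation. Draw the $S_u^0$ independently and uniformly from $\Omega_u^0$, and set

$$S^1_{uj}=S^0_{uj}+\xi_jC_{ju},\qquad T_j=\sum_uS^0_{uj}+\xi_j\rho_j. \tag{4}$$

The last sum runs over the unknowns listed in equation $j$.

For $i=0,1$, let $P_i$ be the joint law of an opening from $O_i$ and all its gadget variables, with the public data and all secrets held fixed. Put

$$\Gamma=2^k\prod|\Omega_u^0|,$$

where the product runs over all gadgets and unknowns. This number is efficiently computable from the public data. The law $P_i$ is uniform on $2^i\Gamma$ points, since $s$ and the $S_u^0$ are free, $z$ is free only when $i=1$, and everything else is determined.

Let $\mathcal R$ consist of the following rules:

- **(R1)** draw $s$ uniformly; draw $z$ uniformly;
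- **(R2)** draw $S_u^a$ uniformly from $\Omega_u^a$, reading $s$ in the $z$-gadget and $(s,z)$ in a $D$-gadget;
- **(R3)** compute $S_u^a$ from $S_u^{1-a}$ and $\Delta$ by (4);
- **(R4)** compute $T_j=\sum_uS_{uj}^{a_u}$, with one rule for each $0/1$ solution $(a_u)$ of equation $j$;
- **(R5)** decode $z$ from $\sum_jT_j$ in the $z$-gadget; decode $D$ from the corresponding sums in the $D$-gadgets.

Rule (R5) treats each sum as $t^\top\Delta$ plus an error of absolute value less than $q/4$. Under this condition, $z$ is found by rounding. The digits of $D_i$ are found from the least significant upward: subtracting the contribution of the known digits from $2^{\ell-1-j}D_i$ leaves $q/2$ times digit $j$.

Each rule splits into rules for single bits, which may also read the earlier bits of the same variable. In (R2), all entries but the last are uniform, and the last is uniform on a cyclic interval. So the conditional probabilities of the bits are easily computed ratios of counts. We use an arbitrary value after an impossible prefix. The list $\mathcal R$ is efficiently computable from the public data.

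Let $W$ be the total number of unknowns in all the gadgets.

**Lemma 8.** Suppose that $\sigma>12W$.

(a) If the matrix of the $z$-gadget maps $\{0,1\}^p$ onto $\mathbb Z_q^{k+1}$, then $\mathcal R$ generates a distribution within $2W/\sigma$ of $P_0$.

(b) If $b$ is planted and $A$ maps $\{0,1\}^p$ onto $\mathbb Z_q^k$, then $\mathcal R$ generates a distribution within $2W/\sigma$ of $P_1$.

*Proof.* Consider a gadget whose system $Cw=\rho$ has a $0/1$ solution $w$. Call $S_u^{w_u}$ *early* and $S_u^{1-w_u}$ *late*.

By (3) and (4), the vector $S_u^1$ is uniform on the set defined like $\Omega_u^1$, but with the interval shifted by $-e_u$. Its law is within $2\sigma/\tau=2/\sigma$ of the uniform law on $\Omega_u^1$. Modify the gadget by drawing every early vector uniformly from $\Omega_u^{w_u}$ and determining the other variables by (4). Over all gadgets, this modification costs at most $2W/\sigma$.

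Two facts hold with probability one in a modified gadget. First, if $(a_u)$ is any $0/1$ solution of equation $j$, then

$$\sum_uS_{uj}^{a_u}=\sum_uS_{uj}^0+\xi_j\sum_uC_{ju}a_u=T_j .$$

This identity uses only (4), so it also holds in an unmodified gadget. In particular, (R4) computes $T_j$ from the early vectors. Second, by (3),

$$\sum_jT_j=t^\top\Delta+\sum_u\sum_jS_{uj}^0 .$$

Each inner sum has a representative of absolute value at most $\tau+2\sigma$. The total error is thus at most $3W\sigma^2<q/4$, and (R5) is correct.

In case (a), every gadget has a solution by Lemma 5(c), and we modify them all. The modified law is generated exactly in the following order:

1. $s$, by (R1);
2. the early vectors of the $z$-gadget, its $T_j$, and $z$, by (R2), (R4) and (R5);
3. the early vectors of the $D$-gadgets, their $T_j$, and $D$, by the same rules;
4. all the late vectors, by (R3).

In case (b), we modify only the $D$-gadgets. Draw $s$ and $z$ by (R1). Then carry out step 3, and compute the late vectors of the $D$-gadgets by (R3). Finally, in the $z$-gadget, draw the $S_u^0$ by (R2), compute the $S_u^1$ by (R3), and compute each $T_j$ by any rule (R4) for that equation. □

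**Proof of Theorem 4.** Suppose that such an algorithm $\mathcal A$ exists. We enforce its time bound on all inputs.

For $i=0,1$, define $P_i^*$ as follows. Draw a uniform switch bit. If it is zero, output the all-zero string $x^\circ$. If it is one, output it together with four independent samples from $P_i$. Then $P_i^*(x^\circ)=1/2$, and every other point of the support has probability $\frac12(2^i\Gamma)^{-4}$.

Form a list $\mathcal R^*$ from a rule for the switch and four copies of $\mathcal R$. Each copied rule also reads the switch and outputs zero when the switch is zero. Under the hypotheses of Lemma 8, $\mathcal R^*$ generates a distribution within $8W/\sigma$ of $P_i^*$.

*Choice of constants.* For every fixed $c$, we have $\ell\le k$ once $k$ is large. Hence $p$, $W$ and the length of $\mathcal R^*$ are eventually at most $\lambda=k^{a}$, for an integer $a$ that does not depend on $c$. Let $K$ be the channel of Theorem 2 for $\mathcal R^*$. On its outputs, $\mathcal A$ uses at most $N=k^{a'}$ observations, where $a'$ depends on neither $c$ nor $r$. Now fix $c$ and $r$ so large that

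$$N\big(W/\sigma+pk/\sigma+\lambda^{-r}\big)\to0\qquad\text{as }k\to\infty. \tag{5}$$

*The test.* The following polynomial-time test uses only the public data and $4(N+1)$ openings. It attaches gadgets to the openings by (4) and forms $N$ samples with switches as above. It passes them through $K$ and runs $\mathcal A$ to get a weight function $f$. From the last four openings it forms a point $x'$ with switch one. It draws $\omega^\circ\sim K(\cdot\mid x^\circ)$ and $\omega'\sim K(\cdot\mid x')$, and computes

$$R=\Gamma^4\cdot\frac{f(\omega')/K(\omega'\mid x')}{f(\omega^\circ)/K(\omega^\circ\mid x^\circ)} .$$

It accepts if $R$ is defined and $R\ge1/4$.

*Two experiments.* In Experiment 0, $b$ is uniform and the openings come from $O_0$. In Experiment 1, $b$ is planted and the openings come from $O_1$.

Consider Experiment $i$. By Lemma 6, the relevant hypothesis of Lemma 8 holds with probability $1-o(1)$. Theorem 2 and (5) then show that the whole sample given to $\mathcal A$ is within $o(1)$ of a sample from a member of $\mathcal P_\gamma$. That member is itself within $o(1)$ of $P_i^*K$. So, with probability at least $99/100-o(1)$, the distribution $Q=f/Z$ satisfies

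$$d_{TV}(Q,P_i^*K)\le1/100+o(1).$$

Fix such an $f$, and let $x\sim P_i^*$ and $\omega\sim K(\cdot\mid x)$. By Lemma 4, the ratio

$$\psi(x,\omega)=\frac{Q(\omega)\mathbf 1[\phi(\omega)=x]}{P_i^*(x)K(\omega\mid x)}$$

satisfies $\mathbb E|\psi-1|\le1/50+o(1)$. It therefore lies outside $[1/2,3/2]$ with probability at most $1/25+o(1)$. Each value of the switch has probability $1/2$. Hence, except with probability $2/25+o(1)$, both $\psi(x^\circ,\omega^\circ)$ and $\psi(x',\omega')$ lie in this interval. In that event the unknown constant $Z$ cancels, and

$$R=16^{-i}\,\frac{\psi(x',\omega')}{\psi(x^\circ,\omega^\circ)}\in\big[\tfrac13\,16^{-i},\ 3\cdot16^{-i}\big].$$

Since $3/16<1/4<1/3$, for large $k$ the test accepts with probability at least $0.9$ in Experiment 0, and with probability at most $0.1$ in Experiment 1.

*The contradiction.* Consider the intermediate experiment in which $b$ is planted and the openings come from $O_0$. Both it and Experiment 0 can be run from $(A,b)$ alone, by choosing the pseudorandom function and obfuscating $H$. By (LWE), their acceptance probabilities differ by $o(1)$. By Lemma 7 and (5), the acceptance probabilities of the intermediate experiment and Experiment 1 also differ by $o(1)$. This contradicts the gap of $0.8$. □
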